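\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\FGW}{FGW}
\DeclareMathOperator{\TLB}{TLB}
\DeclareMathOperator{\STLB}{STLB}
\DeclareMathOperator{\FTLB}{FTLB}
\DeclareMathOperator{\SFTLB}{SFTLB}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
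\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Finitely Many Quantiles Make the Sliced Fused\\ Gromov--Wasserstein Distance a Metric on Generic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused Gromov--Wasserstein (FGW) distance compares shapes up to isometry, but it requires a non-convex optimization. The sliced distance SFTLB of Piening and Beinert needs only sorting, because it describes each point by a few quantiles of its distances to all other points. So far, it is only known to be a pseudo-metric. We show that, generically, a fixed number of quantiles loses no information. Fix any $n(n+3)/2$ quadrature knots below $1/2$, and consider the closed $n$-dimensional Riemannian manifolds whose quantiles at these knots are smaller than the injectivity radius. On a residual set of these manifolds, SFTLB is a metric. For surfaces, five quantiles suffice. On smoothly compact families in this set, we prove $\FGW\le C\,\SFTLB^\beta$ for every $\beta<1$. The estimate passes to meshes, with constants independent of the number of vertices. The number of knots is optimal to leading order: for $n\ge7$, the estimate generically fails with $n(n-3)/2$ knots.
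\end{abstract}

\section{Introduction}

Shapes and graphs without a common ambient space are often compared by the Gromov--Wasserstein (GW) distance \cite{Mem11} or, if they carry features, by the fused GW (FGW) distance \cite{Vay20}. Both vanish only on isomorphic inputs, and both are non-convex quadratic programs. Slicing is a natural way around this cost, but the sliced versions in \cite{Vay19,GRG26} need Euclidean data. Piening and Beinert \cite{PB25} removed this restriction. They start from M\'emoli's third lower bound (TLB), which matches points by their local distance distributions. They sample these distributions at $r$ quadrature knots and compare the resulting Euclidean measures by the sliced Wasserstein (SW) distance. The outcome is called STLB, or SFTLB in the fused case; see \cite{PB26} for a functional variant. With only $r=10$ knots, it classifies surfaces equipped with their geodesic distance about as well as GW does.

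The existing theory does not explain this. The comparison in \cite{PB25} relates SFTLB to the fused TLB, which is itself a pseudo-metric. It also needs as many knots as there are points, and its H\"older exponent tends to zero as their number grows. For general measures, such a loss is inherent in slicing \cite{Bon13,NWS26,Zig26}. This leaves a basic question. \emph{Does the sliced distance, with a fixed finite quadrature rule, determine a shape and control FGW?}

The closest earlier results use the entire local distance distribution, or more. M\'emoli and Needham \cite{MN22} obtain uniqueness theorems for plane curves, round spheres and generic metric trees. Gray and Vanhecke \cite{GV79} characterize model geometries, under additional hypotheses, by the volumes of arbitrarily small balls. Hur, Khoo and Wang \cite{HKW26} obtain a metric that is H\"older comparable to GW from joint distance distributions of \emph{pairs} of points; their problem is again quadratic in the transport plan. With finitely many knots, there is no small-radius limit, so not even the scalar curvature can be read off. The question resembles the two-radius theorems of integral geometry \cite{Zal72}, except that the balls are unknown and their centers are unlabeled.

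We answer it affirmatively for generic Riemannian manifolds. Our contributions are:
\begin{itemize}
\item[1.] We prove that SFTLB with $n(n+3)/2$ prescribed knots is a metric on generic $n$-manifolds whose quantile radii lie below the injectivity radius (Theorem~\ref{thm:metric}).
\item[2.] We bound FGW by $\SFTLB^\beta$, for every $\beta<1$, on compact families (Theorem~\ref{thm:equiv}).
\item[3.] We show that this bound needs $n^2/2-O(n)$ knots (Proposition~\ref{prop:lower}).
\item[4.] We transfer the bound to meshes, uniformly in their size (Corollary~\ref{cor:mesh}).
\end{itemize}

\section{Optimal Transport-Based Distances}

\subsection{Wasserstein and Sliced Wasserstein Distance}

We write $T_\sharp\xi$ for the push-forward of a measure, $\Gamma(\xi,\upsilon)$ for the set of transport plans, and $\W_p$ for the $p$-Wasserstein distance. For compactly supported probability measures on $\R^N$,
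\[
\SW_2^2(\zeta,\zeta')\coloneqq\int_{\mathbb S^{N-1}}\W_2^2\bigl(\langle\theta,\cdot\rangle_\sharp\zeta,\langle\theta,\cdot\rangle_\sharp\zeta'\bigr)\d\theta ,
\]
where $\mathrm d\theta$ is the uniform probability. This is a metric, and $\SW_2\le\W_2$ \cite{Bon13}. The quantile function of a probability measure $\zeta$ on $\R$ is $s\mapsto\inf\{t\mid\zeta((-\infty,t])>s\}$.

\subsection{Fused Gromov--Wasserstein Distance and Its Relaxations}

A \emph{structured space} $\XX$ consists of a compact metric space $(X,\dist_X)$ and a compactly supported probability measure $\xi$ on $X\times\R^d$. Let $\YY$ be a second one, with measure $\upsilon$, and fix $\alpha\in(0,1)$. Then
\[
\FGW^2(\XX,\YY)\coloneqq\inf_{\gamma\in\Gamma(\xi,\upsilon)}(1-\alpha)\iint|\dist_X(x,x')-\dist_Y(y,y')|^2\d\gamma\d\gamma+\alpha\int\|z-z'\|^2\d\gamma .
\]

\paragraph{Third Lower Bound}
Let $q_\XX(x,\cdot)$ be the quantile function of the local distance distribution $\dist_X(x,\cdot)_\sharp\xi$. With $\LD(x,y)\coloneqq\|q_\XX(x,\cdot)-q_\YY(y,\cdot)\|_{L^2(0,1)}$, put
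\[
\FTLB^2(\XX,\YY)\coloneqq\inf_{\gamma\in\Gamma(\xi,\upsilon)}\int(1-\alpha)\LD^2(x,y)+\alpha\|z-z'\|^2\d\gamma .
\]
The infimum is attained, and $\FTLB\le\FGW$ \cite{Mem11,PB25}.

\paragraph{Sliced Third Lower Bound}
A \emph{quadrature rule} consists of knots $0<s_1<\dots<s_r<1$ and positive weights $w_k$ with sum one. Let $\xi^{\mathcal Q}$ be the image of $\xi$ under
\[
(x,z)\mapsto\Bigl(\bigl(\sqrt{(1-\alpha)w_k}\,q_\XX(x,s_k)\bigr)_{k=1}^r,\ \sqrt\alpha\,z\Bigr)\in\R^{r+d}.
\]
The pseudo-metric of \cite{PB25} is $\SFTLB(\XX,\YY)\coloneqq\SW_2(\xi^{\mathcal Q},\upsilon^{\mathcal Q})$. We allow $d=0$. In that case, the three quantities are $\GW$, $\TLB$ and $\STLB$, up to the factor $\sqrt{1-\alpha}$.

\subsection{Structured Manifolds}

All manifolds are smooth, closed, connected, and of a fixed dimension $n\ge2$. A \emph{structured manifold} $(M,g,z)$ carries a smooth Riemannian metric $g$ and smooth features $z\colon M\to\R^d$. It is a structured space with the geodesic distance and the measure $(\mathrm{id},z)_\sharp\mu_g$, where $\mu_g$ is the normalized volume. Its quantile $q_g(x,s)$ is the radius of the ball around $x$ with mass $s$. An \emph{isomorphism} is an isometry that preserves the features.

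Spaces of metrics carry the $C^\infty$ topology. A subset is \emph{residual} if it contains a countable intersection of open dense sets; it is then dense. A family of structured manifolds is \emph{compact} if every sequence in it has a subsequence that, after pulling back by diffeomorphisms, converges in $C^\infty$ to a member of the family.

\section{Recovering FGW from Finitely Many Quantiles}

\subsection{Definiteness for a Fixed Quadrature Rule}

Put
\[
m\coloneqq\frac{n(n+3)}2,
\]
and fix any quadrature rule with $r\ge m$ and $s_m<1/2$. The rule \emph{resolves} the metrics in
\[
\cU(M)\coloneqq\{g\mid q_g(x,s_m)<\inj(g)\text{ for all }x\in M\}.
\]
This set is open because the injectivity radius is continuous in $g$ \cite{Ehr74}. Any given metric is resolved once $s_m$ is small. Nothing is required of the knots beyond $s_m$.

\begin{theorem}\label{thm:metric}
For every $M$, there are sets $\cG(M)\subset\cE(M)\subset\cU(M)$, depending only on $s_1,\dots,s_m$ and preserved by diffeomorphisms, such that:
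\begin{itemize}
\item[\upshape(i)] $\cE(M)$ is open and dense in $\cU(M)$, and $\cG(M)$ is residual in $\cU(M)$.
\item[\upshape(ii)] Let $\XX=(M,g,z)$ and $\YY=(N,h,z')$ with $g\in\cG(M)$ and $h\in\cE(N)$. Then $\SFTLB(\XX,\YY)=0$ if and only if $\XX$ and $\YY$ are isomorphic.
\end{itemize}
\end{theorem}

We call a metric, or a structured manifold carrying it, \emph{nondegenerate} if the metric lies in $\cE$ and \emph{regular} if it lies in $\cG$. Thus SFTLB is a metric on the isomorphism classes of regular structured manifolds. The theorem is global: it assumes neither that the shapes are close nor that they are diffeomorphic, and it needs no curvature bounds. Some genericity is necessary. Two flat tori of equal volume have $\STLB=0$ whenever all sampled quantiles lie below both injectivity radii.

\subsection{Metric Equivalence with FGW}

\begin{theorem}\label{thm:equiv}
Let $\cK$ be a compact family of regular structured manifolds and $\cK'$ a compact family of nondegenerate ones. For every $\beta\in(0,1)$, there are $c,C>0$ such that, for all $\XX\in\cK$ and $\YY\in\cK'$,
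\begin{itemize}
\item[\upshape(i)] $c\,\SFTLB^{(n+2)/2}(\XX,\YY)\le\FGW(\XX,\YY)\le C\,\SFTLB^\beta(\XX,\YY)$,
\item[\upshape(ii)] $\FTLB(\XX,\YY)\le\FGW(\XX,\YY)\le C\,\FTLB^\beta(\XX,\YY)$.
\end{itemize}
\end{theorem}

The upper bound in (i) contains no quadrature error, and its exponent depends on none of $n$, $r$ and $d$. On smooth families, the relaxation, the quadrature and the slicing together cost an arbitrarily small loss in the exponent.

\subsection{The Necessary Number of Knots}

A metric tensor has $n(n+1)/2$ components, and each knot supplies one function. The next result shows that this count gives the right leading order.

\begin{proposition}\label{prop:lower}
Let $n\ge7$, and consider a quadrature rule with $r\le n(n-3)/2$ knots. Among the metrics on $M$ with $q_g(\cdot,s_r)<\inj(g)$, a residual set has the following property. There is a smooth curve $g_\varepsilon$ with $g_0=g$ such that, for every $p>1$ and small $\varepsilon$,
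\[
\STLB\bigl((M,g),(M,g_\varepsilon)\bigr)\le C\varepsilon^2,
\qquad
\GW\bigl((M,g),(M,g_\varepsilon)\bigr)\ge c_p|\varepsilon|^p
\]
with $c_p>0$. In particular, no bound $\GW\le C\STLB^\beta$ with $\beta>1/2$ holds along this curve.
\end{proposition}

\subsection{Outline of the Argument}

We study the map $Q$ that sends a metric to its first $m$ quantile functions. Its derivative is a pseudodifferential operator plus a smoother Fourier integral operator. Generically, the first part is elliptic even after any one knot is dropped. The second part is singular exactly on the quantile spheres. Using the spare knot, we show that the \emph{range} of the derivative, known up to finitely many dimensions, determines all these spheres. A maximum principle then recovers the metric from the spheres and their radii. Two different sheets of the image of $Q$ therefore meet in infinite codimension, and a generic metric avoids all such intersections. Applied to the second derivative of $Q$, the same reasoning shows that the first derivative is generically injective.

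The passage from infinite codimension to genericity follows the transversality method of Smale \cite{Sma65} and Henry \cite{Hen05}. Wyman and Xi \cite{WX23} use a finite-dimensional version to separate points by spectral data. The passage from an elliptic linearization to H\"older stability by interpolation follows Stefanov and Uhlmann \cite{SU05,SU09}. Complete proofs are in the technical appendix.

\section{Consequences for Shape Comparison}

\paragraph{Midpoint Rule}
For the knots $s_k=(2k-1)/(2r)$, our assumptions on the rule and the metric read
\[
r\ge2m\qquad\text{and}\qquad\min_{x\in M}\mu_g\bigl(B(x,\inj(g))\bigr)>\frac{2m-1}{2r}.
\]
For surfaces, $m=5$. The rule with $r=10$ thus resolves every surface on which the balls of radius $\inj(g)$ contain more than $45\%$ of the area. This includes all metrics near the round sphere. Shapes with thin parts need smaller knots, but still only five of them.

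\paragraph{Meshes}
Call a structured space $\XX'$ an \emph{$\eta$-approximation} of $\XX$ if, on the support of some transport plan, corresponding distances and features differ by at most $\eta$. Fine nets weighted by their Voronoi cells are examples.

\begin{corollary}\label{cor:mesh}
In the setting of Theorem~\ref{thm:equiv}, there is $C>0$ such that
\[
\FGW(\XX',\YY')\le C\bigl(\SFTLB(\XX',\YY')+\eta\bigr)^\beta
\]
for all $\eta\le1$ and all $\eta$-approximations $\XX'$, $\YY'$ of members of $\cK$, $\cK'$.
\end{corollary}

\section{Conclusion}

On generic resolved manifolds, the quadrature behind SFTLB discards no information, and the sliced distance controls FGW almost linearly. The number of knots needed for this control is $n^2/2+O(n)$. Our constants come from compactness and are not explicit. We also leave open whether the second shape may be degenerate, whether quantiles beyond the injectivity radius can replace the resolved ones, and what the exact minimal number of knots is.

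\appendix
\section{Technical Appendix}

Let $\cT$ be the space of smooth symmetric $2$-tensors on $M$. Let $\|\cdot\|_t$ be the Sobolev $H^t$ norm for a fixed background metric, and put
\[
\kappa\coloneqq(n-1)/2>0 .
\]
An operator \emph{gains $a$} if it is bounded from $H^t$ to $H^{t+a}$ for every $t\in\R$. Operators are complexified when we use symbols. We rely on two standard facts.

\begin{itemize}
\item[(F1)] See \cite[Ch.~7]{Tay11} and \cite[Ch.~18--19]{Hor85}. Suppose that a kernel is smooth off the diagonal and, in coordinates near the diagonal, equals $|x-y|^{1-n}$ times a smooth function of $x$, $|x-y|$ and $(y-x)/|y-x|$. Then it defines a classical pseudodifferential operator ($\Psi$DO) of order $-1$, whose principal symbol is the Fourier transform of the leading term. A $\Psi$DO with injective (surjective) principal symbol has a left (right) parametrix. It is Fredholm between the Sobolev spaces matching its order only if this symbol is bijective. Composing an operator of finite gain with $\Psi$DOs does not enlarge the singular support of its kernel.

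\item[(F2)] See \cite[\S25.3]{Hor85}. Let $b$ be smooth on $M\times M$, let $\Phi$ be smooth near $\operatorname{supp}b$, and suppose that
\begin{equation}\label{eq:rot}
\det\begin{pmatrix}0&d_y\Phi\\ d_x\Phi&d_xd_y\Phi\end{pmatrix}\ne0\quad\text{on }\{\Phi=0\}.
\end{equation}
Then the kernels $b\,1_{\{\Phi\le0\}}$ and $b\,\delta(\Phi)$ define Fourier integral operators of orders $-1-\kappa$ and $-\kappa$, associated with a local canonical graph. They gain $1+\kappa$ and $\kappa$, respectively, with bounds locally uniform in $(b,\Phi)$. If $b\neq0$ somewhere on $\{\Phi=0\}$, the principal symbols do not vanish identically, and the operators are not compact from $L^2$ to $H^{1+\kappa}$ and $H^\kappa$, respectively.
\end{itemize}

\subsection{Linearizing the Quantiles}

For $g\in\cU(M)$ and $1\le j\le m$, put
\[
\rho_j\coloneqq q_g(\cdot,s_j),\qquad Q(g)\coloneqq(\rho_1,\dots,\rho_m),\qquad\Phi_j(x,y)\coloneqq\dist_g(x,y)-\rho_j(x).
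\]
Let $B_j(x)$ be the open ball of radius $\rho_j(x)$ around $x$, and let $\Sigma_j\coloneqq\{\Phi_j=0\}$. The sets $\Sigma_j$ are pairwise disjoint and miss the diagonal. Each sphere $\partial B_j(x)$ is a connected hypersurface, and $B_j(x)$ is the component of its complement that contains $x$. Superscripts indicate the metric when necessary.

For a unit vector $v\in S_xM$, let $\gamma_v$ be its geodesic. Write the volume in polar coordinates at $x$ as $J(x,v,t)\d t\d v$, and set
\[
J_j(x,v)\coloneqq J(x,v,\rho_j(x)),\qquad a_j(x)\coloneqq\int_{S_xM}J_j(x,v)\d v>0 .
\]
The radius $\rho_j(x)$ solves $\int_0^\rho\int J\d v\d t=s_j\vol_g(M)$. We apply the smooth dependence of ODEs on parameters and the implicit function theorem. They show that $Q(g)$ is smooth, depends continuously on $g$ in $C^\infty$, and depends smoothly on parameters in $g$. They also give an integer $K$ such that
\begin{equation}\label{eq:second}
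\|D^2Q(g)(f,k)\|_{C^1}\lesssim\|f\|_{C^K}\|k\|_{C^K},\qquad f,k\in\cT,
\end{equation}
locally uniformly in $g$. Moreover, $Q(\varphi^*g)=Q(g)\circ\varphi$ for every diffeomorphism $\varphi$. We write $L^g=(L_1,\dots,L_m)\coloneqq DQ(g)$.

\begin{lemma}\label{lem:lin}
Let $g\in\cU(M)$.
\begin{itemize}
\item[\upshape(i)] We have $d\rho_j(u)=-a_j^{-1}\int_{S_xM}J_j\langle u,v\rangle\d v$. In particular, $|d\rho_j|<1$.
\item[\upshape(ii)] We have $L_j=P_j+R_j$. Here $P_j$ is a $\Psi$DO of order $-1$ with principal symbol $\frac{\mathrm i}{2a_j}\sigma_j$, where
\[
\sigma_j(x,\omega)F\coloneqq\int_{S_xM}\frac{J_j(x,v)\,F(v,v)}{\omega(v)+\mathrm i0}\d v,\qquad\omega\in T_x^*M\setminus0 .
\]
The operator $R_j$ has a kernel $b_j1_{\{\Phi_j\le0\}}$ as in {\upshape(F2)}, and $b_j$ vanishes nowhere on $\Sigma_j$.
\item[\upshape(iii)] The map $g\mapsto L^g$ is continuous in the operator norm $H^t\to H^{t+1}$ for every $t$.
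\item[\upshape(iv)] For every $\varepsilon>0$, all $g',g''$ in a suitable neighborhood of $g$ satisfy
\[
\|Q(g')-Q(g'')-L^g(g'-g'')\|_1\le\varepsilon\|g'-g''\|_0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Differentiate $\vol_g(B_j(x))=s_j\vol_g(M)$ in $x$, using $d_x\dist_g(u)=-\langle u,v\rangle$ at $(x,\gamma_v(t))$.

(ii) In the direction $f\in\cT$, the distance between $x$ and $\gamma_v(t)$ has derivative $\frac12\int_0^tf(\dot\gamma_v,\dot\gamma_v)$. The volume form has derivative $\frac12\tr f\d\!\vol_g$. Differentiating the same identity in $g$ therefore gives
\[
2a_jL_jf(x)=\int_{S_xM}J_j(x,v)\int_0^{\rho_j(x)}f(\dot\gamma_v,\dot\gamma_v)\d t\d v-\int_{B_j(x)}\tr f+s_j\int_M\tr f .
\]
The last term has a smooth kernel. The other two contribute the kernel $\tilde b_j1_{\{\Phi_j\le0\}}$ to $L_j$, where, for $y=\gamma_v(t)$ and $0<t<\inj(g)$,
\[
\tilde b_j(x,y)F=\frac1{2a_j(x)}\Bigl(\frac{J_j(x,v)}{J(x,v,t)}F(\dot\gamma_v(t),\dot\gamma_v(t))-\tr F\Bigr).
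\]
On $\Sigma_j$, the tensor $F=g(y)$ gives the value $(1-n)/(2a_j)\ne0$. Put $b_j\coloneqq\chi(t)\tilde b_j$, where $\chi\in C_c^\infty(0,\inj(g))$ equals one near the range of $\rho_j$. This defines $R_j$, and the same $\chi$ works for all nearby metrics.

The kernel of $P_j\coloneqq L_j-R_j$ is smooth off the diagonal. It has the form in (F1), because $J/t^{n-1}$ is smooth and positive and geodesic polar coordinates are smoothly equivalent to those of a chart. Its leading term is the kernel of $f\mapsto(2a_j)^{-1}\int J_j\int_0^\infty f_{x+tv}(v,v)\d t\d v$. The symbol follows from $\int_0^\infty e^{\mathrm it\tau}\d t=\mathrm i/(\tau+\mathrm i0)$.

It remains to check \eqref{eq:rot}. Suppose that $d_y\Phi_j(w)=0$ and $d_xd_y\Phi_j(\cdot,w)+\lambda\,d_x\Phi_j=0$ at a point of $\Sigma_j$. There are no conjugate points, so the form $d_xd_y\Phi_j=d_xd_y\dist_g$ has left kernel $\R v$ and right kernel $\R\dot\gamma_v(t)$. Inserting $v$ gives $\lambda(1+d\rho_j(v))=0$, hence $\lambda=0$ by (i). Then $w\in\R\dot\gamma_v(t)$, and $d_y\Phi_j(\dot\gamma_v(t))=1$ forces $w=0$.

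(iii) The smooth function in (F1) depends continuously on $g$, and so does $P_j$. The operator $R_j$ is continuous in $g$ in the Hilbert--Schmidt norm on $L^2$, and it gains $1+\kappa$ with locally uniform bounds. Since $\kappa>0$, interpolation gives the claim.

(iv) Put $f=g'-g''$. By \eqref{eq:second}, Sobolev embedding and interpolation,
\[
\|Q(g')-Q(g'')-L^{g''}f\|_1\lesssim\|f\|_{K+n}^2\lesssim\|f\|_0\|f\|_{2K+2n}.
\]
The last factor is small in a small neighborhood, and (iii) lets us replace $L^{g''}$ by $L^g$.
\end{proof}

We define $\cE(M)$ as the set of $g\in\cU(M)$ with the following two properties:
\begin{itemize}
\item[(E1)] $Q(g)\colon M\to\R^m$ is an embedding.
\item[(E2)] For every $j$, $x$ and $\omega\ne0$, the map $(\sigma_i(x,\omega))_{i\ne j}$ is injective on complex symmetric tensors.
\end{itemize}
Let $g\in\cE(M)$ and fix $j$. A hat denotes omission of the $j$th component. By (E2), $\hat P$ has a left parametrix $\sB$ of order one, so
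\begin{equation}\label{eq:param}
\sB\hat L=I+\text{an operator that gains }\kappa .
\end{equation}
Hence $f$ is smooth whenever $L^gf$ is. Also, $\ker L^g\subset\cT$ is finite-dimensional, $L^g(L^2)$ is closed in $H^1$, and
\begin{equation}\label{eq:ell}
\|f\|_t\lesssim\|L^gf\|_{t+1}\qquad\text{for all }t\in\R\text{ and }f\perp\ker L^g .
\end{equation}
We use the spare knot through the order-zero $\Psi$DO
\begin{equation}\label{eq:elim}
\sC u\coloneqq u_j-P_j\sB\hat u,\qquad u=(u_1,\dots,u_m).
\end{equation}
By construction, $\sC P$ is smoothing. Thus $\sC L^g$ equals $\sC R$ up to a smoothing operator, and it gains $1+\kappa$.

\subsection{Nondegenerate Metrics Are Generic}

\begin{lemma}\label{lem:baire}
Let $\mathcal O\subset\cT$ be open, $\mathcal Y$ a second countable space, and $Z\subset\mathcal O\times\mathcal Y$. Suppose that each point of $Z$ has a neighborhood $Z_0$ in $Z$, a bounded map $\lambda\colon Z_0\to\R^D$, a subspace $E\subset\cT$ with $D<\dim E<\infty$, and an integer $k$ such that
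\begin{equation}\label{eq:baire}
\|e\|_0\lesssim|\lambda(g,y)-\lambda(g',y')|+\|g-g'-e\|_{C^k}
\end{equation}
for all $(g,y),(g',y')\in Z_0$ and $e\in E$. Then the projection of $Z$ to $\mathcal O$ is meager.

In particular, this holds if $\mathcal Y$ is a $D$-dimensional manifold and, near each of its points, $Z$ satisfies more than $D$ real equations that are $C^1$ for some $C^k$ norm and have linearly independent differentials in $g$.
\end{lemma}

\begin{proof}
Let $A$ be the closure of the projection of $Z_0$. For $g\in A$, let $\lambda_g$ be a limit of $\lambda$ along a sequence in $Z_0$ whose first components tend to $g$. If $g,g'\in A$ and $g-g'\in E$, then \eqref{eq:baire} gives $\|g-g'\|_0\lesssim|\lambda_g-\lambda_{g'}|$. So $A\cap(g+E)$ is a Lipschitz image of a subset of $\R^D$ and has measure zero in $g+E$. Hence $A$ has empty interior. Countably many sets $Z_0$ cover $Z$.

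For the last statement, take for $\lambda$ the coordinates of $y$, and choose $E$ so that the differentials in $g$ form a basis of its dual. Subtracting the equations at two nearby points gives \eqref{eq:baire}.
\end{proof}

\begin{lemma}\label{lem:nondeg}
The set $\cE(M)$ is open and dense in $\cU(M)$.
\end{lemma}

\begin{proof}
Openness follows from continuity and the compactness of the cosphere bundle. For density, we first show:
\begin{itemize}
\item[($*$)] For fixed $x$, the functions $J_1(x,\cdot),\dots,J_m(x,\cdot)$ can be varied arbitrarily and independently, to first order, by perturbations of $g$ that vanish near $x$.
\end{itemize}
Fix $j$ and $w\in C^\infty(S_xM)$. In polar coordinates at $x$, let $f=u(t)w(v)(g-\mathrm dt^2)$. Here $u(\rho_j(x))=1$, and $u$ is supported in an interval inside $(0,\inj(g))$ that contains no other $\rho_i(x)$. The metric $g+\varepsilon f$ has the same radial geodesics from $x$ and the polar density $(1+\varepsilon uw)^{\kappa}J$. We choose $u$ so that $u(t)\int wJ\d v$ has integral zero on each side of $\rho_j(x)$. Then the total volume and all $\rho_i(x)$ are stationary. The variation of $J_i(x,\cdot)$ is $\kappa wJ_j$ for $i=j$ and zero otherwise. This proves ($*$).

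We now apply Lemma~\ref{lem:baire} three times, each time discarding a meager set.

\emph{Immersion.} Fix $j$. The pairs $(x,[u])$ with $u\in T_xM\setminus0$ form a manifold of dimension $2n-1$. By Lemma~\ref{lem:lin}(i) and ($*$), the equations $a_i\,d\rho_i(u)=0$, $i\ne j$, are independent. There are $m-1\ge2n$ of them. So $(\rho_i)_{i\ne j}$ is generically an immersion.

\emph{Ellipticity.} Let $F\ne0$ be a complex symmetric tensor. If $F$ vanishes on $\ker\omega$, then $F(v,v)=\omega(v)\langle u,v\rangle$ for a complex vector $u\ne0$. In this case, $\sigma_iF=-a_i\,d\rho_i(u)$, and the previous step applies.

Suppose that $F$ does not vanish on $\ker\omega$. We claim that
\begin{equation}\label{eq:onto}
C^\infty(S_xM,\R)\to\C,\qquad w\mapsto\int\frac{w(v)F(v,v)}{\omega(v)+\mathrm i0}\d v\qquad\text{is onto.}
\end{equation}
Otherwise, the distribution $cF(v,v)/(\omega(v)+\mathrm i0)$ is real for some $c\ne0$. Looking away from $\ker\omega$, we see that $cF$ is real. The imaginary part is then $-\pi cF(v,v)\delta(\omega(v))\ne0$, a contradiction. By \eqref{eq:onto} and ($*$), the conditions $\sigma_iF=0$, $i\ne j$, are $2m-2$ independent real equations. The triples $(x,[\omega],[F])$, with $F$ taken up to complex scalars, have dimension $(2n-1)+(n(n+1)-2)=2m-3$. Hence (E2) holds generically.

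\emph{Injectivity.} The pairs $x\ne x'$ have dimension $2n<m$. It suffices to show that the $m$ functionals $f\mapsto L_jf(x)-L_jf(x')$ are independent. Suppose that a linear combination vanishes and that its $j$th coefficient is nonzero. The kernel of $f\mapsto L_jf(x)$ is smooth off $\{x\}\cup\partial B_j(x)$ and jumps at every point of $\partial B_j(x)$. This jump must cancel, so
\[
\partial B_j(x)\subset\{x'\}\cup\bigcup\nolimits_i\partial B_i(x').
\]
By connectedness, $\partial B_j(x)=\partial B_i(x')$ for some $i$. The two balls then coincide or lie on opposite sides of this sphere. In the first case, $x=x'$, because the center is the unique point of the ball farthest from its boundary. In the second case, the closed balls cover $M$, so $s_i+s_j=1$. This contradicts $s_m<1/2$.
\end{proof}

\subsection{The Quantile Spheres Determine the Metric}

\begin{lemma}\label{lem:max}
Let $g\in\cE(M)$.
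\begin{itemize}
\item[\upshape(i)] If $h\in\cE(M)$, $Q(h)=Q(g)$, and $B_j^h(x)=B_j^g(x)$ for all $x$ and $j$, then $h=g$.
\item[\upshape(ii)] If $f\in\cT$ and $\int_0^{\rho_j(x)}f(\dot\gamma_v,\dot\gamma_v)\d t=0$ for all $x$, $v\in S_xM$ and $j$, then $f=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Lambda$ be the maximum of $|u|_h$ over all $g$-unit vectors, attained at $u\in T_xM$. Fix $j$, and let $y$ be the point at distance $\rho_j(x)$ on the $h$-geodesic from $x$ in direction $u$. The functions $\Phi_j^g$ and $\Phi_j^h$ define the same hypersurface and have the same negative side. Hence $d\Phi^h_j=\lambda\,d\Phi^g_j$ at $(x,y)$ for some $\lambda>0$.

Insert the outer $g$-unit normal $w$ at $y$. This gives $\lambda=d_y\dist_h(w)\le|w|_h\le\Lambda$. Next, insert $-u$ at $x$. Since $1+d\rho_j(u)>0$, we obtain
\[
\Lambda+d\rho_j(u)=\lambda\bigl(-d_x\dist_g(u)+d\rho_j(u)\bigr)\le\lambda\bigl(1+d\rho_j(u)\bigr)\le\Lambda\bigl(1+d\rho_j(u)\bigr).
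\]
Thus $(\Lambda-1)\,d\rho_j(u)\ge0$. The same holds for $-u$, so $(\Lambda-1)\,d\rho_j(u)=0$ for all $j$. As $Q(g)$ is an immersion, $\Lambda=1$. Hence $h\le g$, and $g\le h$ follows by symmetry.

(ii) Slide the starting point along $\gamma_v$ and differentiate. This gives
\[
f(v,v)=\bigl(1+d\rho_j(v)\bigr)\,f\bigl(\dot\gamma_v(\rho_j(x)),\dot\gamma_v(\rho_j(x))\bigr).
\]
Let $(x,v)$ maximize $|f(v,v)|$ on the unit sphere bundle. Since $Q(g)$ is an immersion, we can choose $j$ and the sign of $v$ so that $-1<d\rho_j(v)<0$. The identity then forces the maximum to be zero.
\end{proof}

\subsection{Reading the Spheres from the Linearization}

\begin{lemma}\label{lem:range}
Let $g,h\in\cE(M)$ with $Q(g)=Q(h)$ and $g\ne h$. Then the image of $L^g(\cT)$ in $H^1/L^h(L^2)$ is infinite-dimensional.
\end{lemma}

\begin{proof}
Suppose that the image is finite-dimensional. By density, $L^g(L^2)$ has the same image. Together with \eqref{eq:ell}, this gives
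\[
L^g=L^hT+G,
\]
where $T$ is bounded on $L^2$ and $G$ is bounded, of finite rank, and has smooth values. Fix $j$, and let $\sB$ and $\sC$ be the operators \eqref{eq:param} and \eqref{eq:elim} for the metric $h$. Applying $\sB$ to the components $i\ne j$ shows that $T-\sB\hat P^g$ is bounded from $L^2$ to $H^\kappa$. Applying $\sC$ then shows that
\begin{equation}\label{eq:compare}
\sC L^g-\sC R^h\sB\hat P^g\colon L^2\to H^{1+2\kappa}\quad\text{is bounded.}
\end{equation}

Suppose that some $(x_0,y_0)\in\Sigma_j^g$ lies in none of the sets $\Sigma_i^h$. By (F1), the kernel of $\sC R^h\sB\hat P^g$ is smooth near this point. So is the kernel of $\sC L^g-L_j^g=-P_j^h\sB\hat L^g$, because $\Sigma_j^g$ misses the diagonal and all $\Sigma_i^g$ with $i\ne j$. Take cutoffs $\chi$ and $\chi'$ with small supports and $\chi(x_0)=\chi'(y_0)=1$. By \eqref{eq:compare}, $\chi R_j^g\chi'$ is bounded from $L^2$ to $H^{1+2\kappa}$, hence compact into $H^{1+\kappa}$. This contradicts (F2).

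Therefore $\partial B_j^g(x)\subset\bigcup_i\partial B_i^h(x)$ for all $x$ and $j$. By connectedness, each of the $m$ spheres of $g$ around $x$ equals one of the $m$ spheres of $h$. The corresponding balls agree, since each is the component of the complement that contains $x$. Both families are strictly nested, so $B_j^g(x)=B_j^h(x)$ for all $j$. Lemma~\ref{lem:max}(i) gives $g=h$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:inj}
The set of $g\in\cE(M)$ with injective $L^g$ is open and dense in $\cE(M)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ell} and Lemma~\ref{lem:lin}(iii), the orthogonal projection $\ker L^{g'}\to\ker L^g$ is injective for $g'$ near $g$. So the dimension of the kernel is upper semicontinuous, which gives openness. In a given nonempty open set, choose $g$ where this dimension is minimal. It is then constant near $g$. We show that every $f\in\ker L^g$ vanishes.

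\emph{Step 1: the second derivative lies in the range.} Let $k\in\cT$ and $g_\varepsilon=g+\varepsilon k$. For small $\varepsilon$, the projection above is bijective. So there is $f_\varepsilon\in\ker L^{g_\varepsilon}$ with $f_\varepsilon-f\perp\ker L^g$. We have
\[
L^g(f_\varepsilon-f)=-(L^{g_\varepsilon}-L^g)f_\varepsilon .
\]
By \eqref{eq:ell} and Lemma~\ref{lem:lin}(iii), $\|f_\varepsilon-f\|_t=o(\|f_\varepsilon\|_t)$ for every $t$. Hence $f_\varepsilon\to f$ in $C^\infty$. Divide the displayed identity by $\varepsilon$ and use \eqref{eq:second}. Since the range is closed, we obtain
\[
Ak\coloneqq D^2Q(g)(k,f)\in L^g(L^2)\qquad\text{for all }k\in\cT .
\]

\emph{Step 2: the singularities of $A$.} Second derivatives are symmetric, so $A=\frac{\mathrm d}{\mathrm d\varepsilon}\big|_{0}L^{g+\varepsilon f}$. We differentiate the decomposition in Lemma~\ref{lem:lin}(ii). The derivative of $P_j$ again has the form in (F1). The derivative of $R_j$ has the kernel
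\[
\dot b_j1_{\{\Phi_j\le0\}}-b_j\dot\Phi_j\,\delta(\Phi_j),
\]
where the smooth factor $\dot b_j$ includes the variation of the volume form. Since $L_jf=0$,
\begin{equation}\label{eq:phidot}
\dot\Phi_j\bigl(x,\gamma_v(\rho_j(x))\bigr)=\frac12\int_0^{\rho_j(x)}f(\dot\gamma_v,\dot\gamma_v)\d t .
\end{equation}
Thus $A$ gains $a\coloneqq\min\{1,\kappa\}>0$, and the kernel of $A_j$ is smooth off $\Sigma_j$ and the diagonal.

\emph{Step 3: elimination.} By Step~1, $Ak=L^gk'$ for a smooth $k'\perp\ker L^g$. By \eqref{eq:ell}, $\|k'\|_{a-1}\lesssim\|Ak\|_a\lesssim\|k\|_0$. Fix $j$, and let $\sC$ be the operator \eqref{eq:elim} for $g$. Since $\sC L^g$ gains $1+\kappa$,
\[
\|\sC Ak\|_{\kappa+a}\lesssim\|k\|_0 .
\]
So $\sC A$ is compact from $L^2$ to $H^\kappa$. Near any point of $\Sigma_j$, the kernels of $\sC A$ and $A_j$ differ by a smooth function. After localizing there, $b_j\dot\Phi_j\delta(\Phi_j)$ therefore defines a compact operator from $L^2$ to $H^\kappa$. By (F2), $\dot\Phi_j=0$ on $\Sigma_j$. This holds for all $j$, so \eqref{eq:phidot} and Lemma~\ref{lem:max}(ii) give $f=0$.
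\end{proof}

\subsection{Detailed Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Let
\[
Z\coloneqq\{(g,h)\in\cE(M)\times\cE(M)\mid g\ne h,\ Q(g)=Q(h)\}.
\]
Define $\cG(M)$ as the set of $g\in\cE(M)$ such that $L^g$ is injective and $g$ is not the first component of a pair in $Z$. Both $\cE$ and $\cG$ are preserved by diffeomorphisms.

(i) By Lemmas~\ref{lem:nondeg} and~\ref{lem:inj}, it suffices to show that the projection of $Z$ is meager. Fix $(g_0,h_0)\in Z$, and let $\lambda$ be the orthogonal projection onto $\ker L^{h_0}\cong\R^D$. By Lemma~\ref{lem:range}, there is $E\subset\cT$ of dimension $D+1$ on which $L^{g_0}$ is injective modulo the closed subspace $L^{h_0}(L^2)$. With \eqref{eq:ell}, this gives
\[
\|e\|_0+\|f\|_0\lesssim\|L^{g_0}e-L^{h_0}f\|_1+|\lambda f|,\qquad e\in E,\ f\in\cT .
\]
For $(g,h),(g',h')\in Z$ close to $(g_0,h_0)$, Lemma~\ref{lem:lin}(iv) yields
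\[
\|L^{g_0}(g-g')-L^{h_0}(h-h')\|_1\le\varepsilon\bigl(\|g-g'\|_0+\|h-h'\|_0\bigr).
\]
With $f=h-h'$, the two estimates combine to
\[
\|e\|_0+\|f\|_0\lesssim\|g-g'-e\|_0+\varepsilon\bigl(\|e\|_0+\|f\|_0\bigr)+|\lambda h-\lambda h'| .
\]
For small $\varepsilon$, this implies \eqref{eq:baire}, and Lemma~\ref{lem:baire} applies.

(ii) Isomorphic inputs clearly have distance zero. Conversely, $\SFTLB(\XX,\YY)=0$ means $\xi^{\mathcal Q}=\upsilon^{\mathcal Q}$. Comparing supports, we see that $(Q(g),z)$ and $(Q(h),z')$ have the same image in $\R^{m+d}$. Both maps are embeddings by (E1). So there is a diffeomorphism $\varphi\colon M\to N$ with $Q(h)\circ\varphi=Q(g)$ and $z'\circ\varphi=z$. Then $\varphi^*h\in\cE(M)$ and $Q(\varphi^*h)=Q(g)$. Since $g\in\cG(M)$, we conclude that $\varphi^*h=g$.
\end{proof}

Theorem~\ref{thm:equiv} rests on the following local estimate.

\begin{lemma}\label{lem:local}
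Let $g\in\cE(M)$ with $L^g$ injective. Suppose that $\XX_i=(M,g_i,z_i)$ and $\YY_i=(M,h_i,z_i')$ both converge to $(M,g,z)$ in $C^\infty$. Then, for every $\beta\in(0,1)$ and all large $i$,
\[
\FGW(\XX_i,\YY_i)\lesssim\min\{\SFTLB(\XX_i,\YY_i),\FTLB(\XX_i,\YY_i)\}^\beta .
\]
\end{lemma}

\begin{proof}
We repeatedly use the following interpolation inequality. On a family bounded in $C^\infty$, we have $\|u\|_{C^k}\lesssim\|u\|_{L^2}^\vartheta$ for all $k$ and all $\vartheta<1$.

Put $\Psi_i\coloneqq(Q(g_i),z_i)$ and $\Psi_i'\coloneqq(Q(h_i),z_i')$, with image measures $\zeta_i\coloneqq\Psi_{i,\sharp}\mu_{g_i}$ and $\zeta_i'\coloneqq\Psi'_{i,\sharp}\mu_{h_i}$. For $\ell\coloneqq r+d+2$, define
\[
\Delta_i\coloneqq\sup\Bigl\{\int\psi\d(\zeta_i'-\zeta_i)\Bigm|\|\psi\|_{C^\ell(\R^{m+d})}\le1\Bigr\}.
\]

\emph{Step 1: both distances control $\Delta_i$.} The measures $\zeta_i,\zeta'_i$ are the images of $\xi_i^{\mathcal Q},\upsilon_i^{\mathcal Q}$ under a fixed linear map. Compose $\psi$ with this map and multiply by a fixed cutoff that equals one on all supports. The Fourier transform of the result is $O((1+t)^{-\ell})$ at the frequency $t\theta$, $|\theta|=1$. At this frequency, the Fourier transforms of $\xi_i^{\mathcal Q}$ and $\upsilon_i^{\mathcal Q}$ differ by at most $t$ times the $\W_1$ distance of their projections along $\theta$. Fourier inversion in polar coordinates gives
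\[
\Delta_i\lesssim\SFTLB(\XX_i,\YY_i)\int_0^\infty t^{r+d}(1+t)^{-\ell}\d t\lesssim\SFTLB(\XX_i,\YY_i).
\]
On a small interval around each $s_j$, $j\le m$, the functions $q_{g_i}(x,\cdot)$ and $q_{h_i}(y,\cdot)$ are uniformly bounded in $C^\infty$. Interpolating in $s$ gives $|Q(g_i)(x)-Q(h_i)(y)|\lesssim\LD^\vartheta(x,y)$. Integrating against an optimal FTLB plan, we obtain
\begin{equation}\label{eq:w1}
\Delta_i\lesssim\W_1(\zeta_i,\zeta_i')\lesssim\FTLB^\vartheta(\XX_i,\YY_i).
\end{equation}
It remains to prove $\FGW(\XX_i,\YY_i)\lesssim\Delta_i^\beta$ for every $\beta<1$.

\emph{Step 2: registration.} The maps $\Psi_i$ and $\Psi_i'$ converge to the same embedding $\Psi$. For large $i$, each point $p$ in a fixed neighborhood of $\Psi(M)$ has a unique nearest point $\Psi_i(\pi_ip)$ on $\Psi_i(M)$, and the maps $\pi_i$ converge in $C^\infty$. Hence $\pi_i\circ\Psi_i'\to\mathrm{id}$. Let $\varphi_i$ be its inverse, and put $\nu_i\coloneqq\Psi_i'\circ\varphi_i-\Psi_i$. Take a cutoff $\chi$ that is supported in this neighborhood and equals one near $\Psi(M)$, and let
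\[
\psi_i(p)\coloneqq\chi(p)\,\bigl\langle p-\Psi_i(\pi_ip),\,\nu_i(\pi_ip)\bigr\rangle .
\]
Then $\psi_i\circ\Psi_i=0$ and $\psi_i\circ\Psi_i'\circ\varphi_i=|\nu_i|^2$. Therefore
\[
\|\nu_i\|_0^2\lesssim\|\psi_i\|_{C^\ell}\Delta_i\lesssim\|\nu_i\|_{C^\ell}\Delta_i\lesssim\|\nu_i\|_0^\vartheta\,\Delta_i .
\]
Since $\vartheta<1$ is arbitrary, a further interpolation gives $\|\nu_i\|_{C^1}\lesssim\Delta_i^\beta$ for every $\beta<1$.

\emph{Step 3: the metrics.} Put $\tilde h_i\coloneqq\varphi_i^*h_i$. Then $\tilde h_i\to g$ and $\nu_i=(Q(\tilde h_i)-Q(g_i),\,z_i'\circ\varphi_i-z_i)$. Since $L^g$ is injective, \eqref{eq:ell} and Lemma~\ref{lem:lin}(iv) give $\|\tilde h_i-g_i\|_0\lesssim\|\nu_i\|_1$. Interpolating once more, we obtain, for every $\beta<1$,
\[
\varepsilon_i\coloneqq\|\tilde h_i-g_i\|_{C^0}+\|z_i'\circ\varphi_i-z_i\|_{C^0}\lesssim\Delta_i^\beta .
\]

\emph{Step 4: a transport plan.} The distance functions of $\tilde h_i$ and $g_i$ differ by $O(\varepsilon_i)$, and $\mu_{\tilde h_i}=\varrho_i\mu_{g_i}$ with $\varrho_i=1+O(\varepsilon_i)$. Following Moser \cite{Mos65}, solve $\operatorname{div}\nabla u_i=1-\varrho_i$ on $(M,g_i)$. Elliptic estimates give $\|\nabla u_i\|_{C^0}\lesssim\varepsilon_i$. The time-one flow of $\nabla u_i/(1-t+t\varrho_i)$ carries $\mu_{g_i}$ to $\mu_{\tilde h_i}$ and moves points by $O(\varepsilon_i)$. Composed with $\varphi_i$, it induces a plan showing that $\FGW(\XX_i,\YY_i)\lesssim\varepsilon_i$.
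\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The mass of a ball is continuous in the metric and the radius, and it increases strictly with the radius until it reaches one. So $q_g(x,s)$ is continuous in $(g,x,s)$. It follows that SFTLB and FTLB are continuous under $C^\infty$ convergence, and that $\FTLB=0$ implies $\SFTLB=0$.

Suppose that the upper bound in (i) fails. Then there are $\XX_i\in\cK$ and $\YY_i\in\cK'$ with
\[
\FGW(\XX_i,\YY_i)>i\,\SFTLB^\beta(\XX_i,\YY_i).
\]
Along a subsequence, $\XX_i\to\XX\in\cK$ and $\YY_i\to\YY\in\cK'$. The left-hand side is bounded, so $\SFTLB(\XX,\YY)=0$. By Theorem~\ref{thm:metric}, $\XX$ and $\YY$ are isomorphic. After pulling back, both sequences converge to $\XX$, which contradicts Lemma~\ref{lem:local}. The upper bound in (ii) follows in the same way.

It remains to prove the lower bound in (i). On both families, balls of radius $\rho\le\operatorname{diam}$ have mass $\gtrsim\rho^n$. For $s<s'$, the annulus between the radii $q_g(x,s)$ and $q_g(x,s')$ has mass $s'-s$, and it contains a ball whose radius is half its width. So the quantile functions are uniformly $1/n$-H\"older. This gives
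\[
\|q_\XX(x,\cdot)-q_\YY(y,\cdot)\|_\infty\lesssim\LD^{2/(n+2)}(x,y).
\]
An optimal FTLB plan and Jensen's inequality now yield
\[
\SFTLB\le\W_2(\xi^{\mathcal Q},\upsilon^{\mathcal Q})\lesssim\FTLB^{2/(n+2)}\le\FGW^{2/(n+2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Lemma~\ref{lem:lin} and ($*$) hold for any number of knots whose radii lie below the injectivity radius. We add smaller knots until there are $r'\coloneqq n(n-3)/2$ of them, and write $Q$, $L$, $\sigma$ for the corresponding objects. Since $r'\ge2n$, the map $Q(g)$ is generically an immersion, as in Lemma~\ref{lem:nondeg}. We also fix $m$ auxiliary knots below $\min\{s_1,1/2\}$, with objects $\tilde Q$ and $\tilde L$. A generic $g$ is regular for these.

\emph{Step 1: $\sigma$ is generically surjective on trace-free tensors.} Let $V$ be the space of complex trace-free symmetric tensors $F$ with $F(\omega^\sharp,\cdot)=0$. It has dimension $n(n-1)/2-1$, and no nonzero element vanishes on $\ker\omega$. If surjectivity fails, then $\sum_jc_j\sigma_j(x,\omega)$ vanishes on $V$ for some $c\in\C^{r'}\setminus0$. These are $n(n-1)-2$ real equations. Every nontrivial real combination of them has the form $\operatorname{Re}\sum_jc_j\sigma_jF=0$ with $F\in V\setminus0$. So they are independent by ($*$) and \eqref{eq:onto}. The triples $(x,[\omega],[c])$ have dimension $2n+2r'-3=n(n-1)-3$, and Lemma~\ref{lem:baire} applies.

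\emph{Step 2: a smooth trace-free kernel element.} Restrict $L\colon L^2\to H^1$ to trace-free tensors. A right parametrix $\sB$ of $P$ gives $L\sB=I+N$, where $N$ gains $\kappa$. So the range of $L$ is closed and has finite codimension. The symbol is not injective, so $L$ is not Fredholm. Hence $\ker L\ne0$.

The space $W\coloneqq\{u\mid Lu\in(I+N)H^1\}$ is closed and has finite codimension, so its smooth elements are dense in it. Let $S$ be a bounded right inverse of $I+N$ on its range. It preserves smoothness because $N$ gains $\kappa$. Then $u\mapsto u-\sB SLu$ is a continuous projection of $W$ onto $\ker L$ that preserves smoothness. Taking real or imaginary parts, we find a trace-free $f\in\cT\setminus0$ with $Lf=0$.

\emph{Step 3: the curve.} Let $g_\varepsilon\coloneqq g\exp(\varepsilon g^{-1}f)$. These metrics share one volume form, and $Q(g_\varepsilon)-Q(g)=O(\varepsilon^2)$. The identity plan gives $\STLB=O(\varepsilon^2)$.

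Suppose that $\tilde Lf$ is everywhere tangent to the embedding $\tilde Q(g)$. Then $\tilde Lf=d\tilde Q(g)(U)=\tilde L(\mathcal L_Ug)$ for a smooth vector field $U$. Since $\tilde L$ is injective, $f=\mathcal L_Ug$. But then $dQ(g)(U)=Lf=0$, so $U=0$ and $f=0$, a contradiction.

Hence, for $x$ in some open set, $\tilde Q(g_\varepsilon)(x)$ has distance $\gtrsim|\varepsilon|$ from $\tilde Q(g)(M)$. By \eqref{eq:w1} for the auxiliary knots,
\[
|\varepsilon|\lesssim\W_1\bigl(\tilde Q(g)_\sharp\mu_g,\tilde Q(g_\varepsilon)_\sharp\mu_g\bigr)\lesssim\TLB^\vartheta\le\GW^\vartheta
\]
for every $\vartheta<1$. Take $\vartheta=1/p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mesh}]
Let $\XX'$ be an $\eta$-approximation of $\XX$. The given plan shows that $\FGW(\XX,\XX')\le\eta$. For each matched pair of points, it also couples their local distance distributions with displacement at most $\eta$. So all their quantiles differ by at most $\eta$, and $\SFTLB(\XX,\XX')\le\eta$. The same holds for $\YY'$. The claim follows from Theorem~\ref{thm:equiv}(i), the triangle inequality for SFTLB, and the relaxed triangle inequality $\FGW(\XX_1,\XX_3)\le\sqrt2\,(\FGW(\XX_1,\XX_2)+\FGW(\XX_2,\XX_3))$ \cite{Vay20}.
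\end{proof}

\end{document}
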